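\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent\textsc{Proof.} }{\hfill $\Box$\medskip}

\begin{document}
\title{Lower Bounds for Sparse Online Learning via Cell Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated gradient processes an example in time proportional to its number of nonzero features. When a weight vector $\bar w\in\R^d$ fits the data, its total square loss is $O(\|\bar w\|^2)$, whereas second-order methods lose only $O(d\log d)$. We prove that this gap is the price of its speed. The lower bound has three properties:
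\begin{enumerate}
\item It is nearly tight. Every learner with that running time and near-linear memory can be made to lose $\|\bar w\|^2/d^{\epsilon}$, for any fixed $\epsilon>0$ and all $\|\bar w\|^2$ up to $d^{3/2}$.
\item It is unconditional. We count only memory accesses, so the learner may be randomized, amortized and nonlinear, and may use any data structure.
\item It is caused by time. The same memory suffices for loss $O(d\log d)$, while a fast learner with unlimited memory still loses $d^{1+\Omega(1)}$.
\end{enumerate}
The hard examples need only polylogarithmically many nonzero features. They also show that the Perceptron mistake bound is nearly optimal for its cost.
\end{abstract}

\section{Introduction}

We study online linear prediction with $d$ features, of which at most $k$ are nonzero in each example. Langford, Li and Zhang \cite{LLZ} ask two things of an algorithm in this setting:
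\begin{enumerate}
\item Time. A step should cost $O(k)$ operations, however large $d$ is.
\item Memory. The state should be a list of active features, and so at most $O(d)$ words.
\end{enumerate}
Their truncated gradient method meets both requirements. Suppose that $\|x_i\|\le1$, where $\|\cdot\|$ is the $2$-norm. With learning rate $1/4$ and gravity $g$, their Corollary 4.1 gives, for every $\bar w$,
\begin{equation}\label{eq:llz}
\sum_{i=1}^T(\hat y_i-y_i)^2\le 4\|\bar w\|^2+2\sum_{i=1}^T(\ip{\bar w}{x_i}-y_i)^2+2gT\|\bar w\|_1 .
\end{equation}
The last two terms are negligible when the data are nearly noiseless and the gravity is small. The first term remains, and it is not statistically necessary. For bounded labels, and for $T$ and $\|\bar w\|$ polynomial in $d$, the forecaster of Vovk \cite{Vovk} and Azoury and Warmuth \cite{AW} replaces it by $O(d\log d)$. That forecaster is much slower. This paper asks how far (\ref{eq:llz}) can be improved under the two requirements.

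\subsection{What Others Do}

Several methods approach second-order behavior at a cost tied to sparsity. The sketched Newton method of \cite{Luo} has a sparse implementation, but its guarantee depends on the spectrum of the data. Jiang, Peng and Weinstein \cite{JPW} maintain an approximate least-squares solution in total time $O(kT\log T)$ plus a large polynomial in $d$. They also prove lower bounds. These assume the online matrix-vector conjecture, and they concern maintaining a solution under deletions or to high accuracy, which a predictor need not do.

Unconditional lower bounds are known for gradient queries \cite{BHSW} and for subquadratic memory \cite{SSV,MSSV}. The closest in spirit is Blanchard's theorem \cite{Blanchard} that gradient descent is essentially optimal for feasibility problems among algorithms with linear memory. These memory bounds use dense vectors. For sparse examples, memory is no obstacle: $O(dk\log d)$ words suffice for loss $O(d\log d)$ (Section~\ref{sec:ls}).

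The closest technical work concerns the multiphase problem \cite{Patrascu} in the cell-probe model \cite{Yao}. There one preprocesses many vectors, receives one more, and is asked how it relates to one of the stored vectors. Clifford, Gr{\o}nlund and Larsen \cite{CGL} show that, with near-linear space and very fast queries, the update takes almost as long as tabulating every answer. Ko \cite{Ko} proves a superlogarithmic bound for the inner-product version. These results do not directly give a hard learning problem. One weight vector must fit our entire stream, and that vector is itself a data structure answering every query in $k$ probes. Moreover, each example reveals its answer and gives the learner more time.

\subsection{What We Do}

We construct streams of any length $T\le d^{3/2-\epsilon}$ that are fitted by a vector with $\|\bar w\|^2\le d^\epsilon T$, and on which every learner meeting both requirements does barely better than guessing (Theorem~\ref{thm:main}). Dropping the memory requirement still leaves a polynomial gap from $d\log d$ (Theorem~\ref{thm:time}). To our knowledge, this is the first unconditional proof that second-order regret is impossible in $O(k)$ time per example.

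The proof borrows several ideas. The code in Section~\ref{sec:code} is a real-valued form of the matching vector codes built from lattice points on a sphere \cite{DGY}. Sampling memory cells comes from \cite{PTW,Larsen}, and pooling the probes of many queries from \cite{PT}. We use spread families as in \cite{ALWZ,KZ}, with a planting argument of the kind in \cite{MNSZ}. What is new is the construction, and the use of these tools against examples that carry a one-bit label and are correlated with the hidden data.

\section{Online Learning with Few Probes}

A learner has a memory of $S$ cells, each of $B$ bits and initially zero. A \emph{probe} reads one cell and may overwrite it. Step $i$ proceeds as follows:
\begin{enumerate}
\item The learner is shown $x_i\in\R^d$ at no cost.
\item It makes probes, adaptively, and outputs $\hat y_i\in\R$.
\item It is shown $y_i$ and makes further probes.
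\end{enumerate}
Computation is free. It may depend on $i$ and on an unlimited random string that is independent of the data. All other information passes between steps through the cells. A program that executes $O(k)$ word operations per step makes $O(k)$ probes per step, so lower bounds on probes are lower bounds on running time.

Logarithms are base $2$, $I(\cdot)$ is an indicator, and $\clip(\cdot)$ is the projection onto $[-1,1]$.

\section{Hard Sparse Sequences}

We reach the construction through two simpler attempts.

\subsection{Fresh Features}\label{sec:fresh}

For $T\le d$, let $x_i$ be the $i$-th basis vector and let $y_i$ be a random sign. No learner beats guessing, and a vector with $\|\bar w\|^2=T$ fits the data. To continue beyond $d$ steps, we must make each weight costly to the learner many times.

\subsection{Coded Weights}\label{sec:code}

Let $q>2h$ be a prime. Take $m$ distinct \emph{directions} $v\in\{1,\dots,M\}^r$, all with $\|v\|^2=h$. Distinct directions satisfy $0<\ip{v}{v'}<h$. Give each direction a \emph{message} $z_v\in\R^b$, and encode the messages on the \emph{points} $p\in\Z_q^r$ by
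\[
Z(p)=\sum_v\cos(2\pi\ip{v}{p}/q)\,z_v .
\]
Each direction $v$ partitions the points into $\Lambda=q^{r-1}$ lines. Fix a base point $p_0$ on each line, and for $a\in\Z_q$ write
\[
p_a=p_0+av,\qquad c_a=\cos(2\pi\ip{v}{p_a}/q).
\]
Let $\Pi$ be the orthogonal projection of $(\R^b)^q$ onto the sequences whose coordinates are trigonometric polynomials of degree less than $h$ in $2\pi a/q$. Along a line in direction $v$, the term of $Z$ belonging to $v$ has frequency $h$, and all other terms have lower frequency. Since $2h<q$,
\begin{equation}\label{eq:decode}
(\mathrm{Id}-\Pi)\,(Z(p_a))_a=(c_az_v)_a .
\end{equation}
If the entries of $Z$ are weights, sparse examples can therefore expose the messages one at a time, and each message affects weights everywhere. A learner has no time to rewrite them all. However, it can simply store the current message. We must also make the effect of a message on a weight expensive to look up.

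\subsection{Hidden Descriptors}\label{sec:construction}

The construction has further parameters $b'$, $N$, $Q$ and $R$, whose values are set in the appendix. The messages are independent and uniform on $\{-Q,\dots,Q\}^b$. There are three kinds of features:
\begin{itemize}
\item Each point $p$ has $b'$ \emph{slots}, each containing $N$ \emph{ordinary} features. An ordinary feature $j$ has an independent standard Gaussian \emph{descriptor} $u_j\in\R^b$, and its weight is $\ip{u_j}{Z(p)}$.
\item Each point $p$ has $b$ \emph{anchor} features, whose weights are the entries of $Z(p)$.
\item There is one \emph{bias} feature, of weight $1$.
\end{itemize}
The stream has one \emph{phase} of $\Lambda$ steps for each direction, and it is cut off after $T$ steps. In the phase of $v$, each example is drawn afresh as follows.
\begin{enumerate}
\item Choose a uniform line $\ell$ in direction $v$. Choose a set $J$ of $k_0=qb'$ ordinary features, one uniformly from each slot on $\ell$.
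\item Choose uniform values $x=(x^j)_{j\in J}\in\{0,\dots,Q-1\}^{k_0}$ and a uniform label $y\in\{\pm1\}$.
\item Let $\sigma_a=\sum x^ju_j$, summed over the $j\in J$ at $p_a$. With $D=qb+1$, put
\[
\lambda_0(x)=\Big(\Pi\sigma,\ \sum_ac_a\ip{\sigma_a}{z_v}\Big)\in\R^D,\qquad
\lambda=\lambda_0(x)-y\,e_D+\mu .
\]
Here $e_D$ is the last basis vector. The noise $\mu$ has independent coordinates with the Fej\'er density $\sin^2(\pi R\theta)/(\pi^2R\theta^2)$, whose Fourier transform is $\max(0,1-|\alpha|/R)$.
\item Reduce the entries of $\lambda$ modulo $R$ into $[-R/2,R/2)$ and round them down to multiples of $1/R$. The example has values $x$ on $J$, and the negatives of the rounded entries on the anchors of $\ell$ and the bias.
\end{enumerate}
Without noise, reduction and rounding, (\ref{eq:decode}) shows that the inner product of the weights with the example is
\begin{equation}\label{eq:fit}
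\sum_a\ip{\sigma_a-(\Pi\sigma)_a}{Z(p_a)}-\sum_ac_a\ip{\sigma_a}{z_v}+y=y .
\end{equation}
Finally, we divide the examples by $Q^3$ and multiply the weights by $Q^3$ to obtain $\bar w$. The examples of a phase do not depend on the messages of other phases.

\subsection{Loss Analysis}

\begin{thm} (Time and Memory)\label{thm:main}
For every $\epsilon\in(0,1/4]$ there are $\delta,A>0$ such that the following holds for all sufficiently large $d$. Let $C\ge1$, and let the positive integers $B,k,T$ satisfy
\[
(B\log d)^A\le k\le d^{\delta/C},\qquad T\le d^{3/2-\epsilon}.
\]
There is a distribution over sequences $(x_i,y_i)_{i\le T}$ in $\R^d\times\{\pm1\}$ such that:
\begin{enumerate}
\item Each $x_i$ has $\|x_i\|\le1$ and at most $k$ nonzero entries, each of $O(\log d)$ bits.
\item Each sequence admits $\bar w$ with $\|\bar w\|^2\le d^\epsilon T$ and $|\ip{\bar w}{x_i}-y_i|\le1/d$ for all $i$.
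\item Every learner that has at most $d^{1+\delta/C}$ cells of $B$ bits, and makes at most $CkT$ probes in expectation, satisfies
\[
\E\sum_{i=1}^Ty_i\,\clip(\hat y_i)\le\epsilon T .
\]
\end{enumerate}
\end{thm}
Since $(\hat y-y)^2\ge1-2y\,\clip(\hat y)$, the expected square loss is at least $(1-2\epsilon)T$, while $\bar w$ loses at most $1$ in total. A learner that predicts signs makes at least $(1-\epsilon)T/2$ mistakes in expectation.

The appendix contains the proof. It shows that a successful learner reveals many inner products $\ip{u_j}{\zeta}$ modulo $1$, and that one small set of cells serves for many different messages. Those cells would then hold more information about the descriptors than they have bits.

\subsection{Unlimited Memory}

A fast learner cannot touch many cells during a short stream. We can therefore allow it every cell that a word can address.

\begin{thm} (Time Alone)\label{thm:time}
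There are absolute constants $c,A'>0$ such that the following holds for all sufficiently large $d$. Let $C\ge1$, $(B\log d)^{A'}\le k\le d^{c/C}$ and $T=\lfloor d^{1+c/C}\rfloor$. There is a distribution with properties 1 and 2 of Theorem~\ref{thm:main} for $\epsilon=1/4$, on which every learner with $2^B$ cells of $B$ bits and at most $CkT$ expected probes has expected square loss at least $T/3$.
\end{thm}
\begin{proof}
Take $\delta$ and $A$ for $\epsilon=1/4$, and set $c=\delta/8$ and $A'=3A$. Use the distribution of Theorem~\ref{thm:main} with $2C$ in place of $C$ and cells of $3B\lfloor\log d\rfloor$ bits. It allows $S=\lfloor d^{1+\delta/(2C)}\rfloor$ cells, and $S-1\ge CkT\log d$.

Simulate the given learner by mapping its addresses to $S-1$ large cells with a random function. Each large cell holds up to $\lfloor\log d\rfloor$ address--content pairs. The remaining cell is a flag that is set on overflow and read at every step. Once it is set, the simulation predicts $0$ and makes no other probes. The simulation makes at most $2CkT$ probes in expectation.

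With probability at least $1-1/\log d$, the given learner uses at most $S-1$ addresses. In that case an overflow has probability at most $S/\lfloor\log d\rfloor!=o(1)$. So the two learners agree with probability $1-o(1)$, and the given learner loses at least $(1/2-o(1))T$.
\end{proof}

In particular, take $B=\Theta(\log d)$ and $k=\lceil(B\log d)^{A'}\rceil$. A guarantee of regret $d(\log d)^{O(1)}$ against $\|\bar w\|\le d$ then requires amortized time $\Omega(k\log d/\log\log d)$ per example. The time must depend on the total number of features.

\section{Optimality for Least Squares}\label{sec:ls}

\begin{cor} (Square Loss)\label{cor:ls}
Fix $\epsilon\in(0,1/4]$ and $C\ge2$, and let $B$ be a sufficiently large constant multiple of $\log d$. Let $k$ be as in Theorem~\ref{thm:main}, let $d$ be large, and let $d^\epsilon\le U^2\le d^{3/2}$. Consider the sequences of length at most $d^2$ that have property 1 and on which some $\|\bar w\|\le U$ has total square loss at most $1$. Among learners with $d^{1+\delta/C}$ cells and $Ck$ amortized probes per step, the smallest worst-case expected square loss lies between
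\[
U^2d^{-\epsilon}/4\qquad\text{and}\qquad4U^2+3 .
\]
\end{cor}
\begin{proof}
For the lower bound, take $T=\lfloor U^2d^{-\epsilon}\rfloor$ in Theorem~\ref{thm:main}. The upper bound is (\ref{eq:llz}) with $g=0$, which needs $d$ cells and $2k$ probes per step. Rounding the updated weights to multiples of $d^{-10}$ changes the potential $\|w_i-\bar w\|^2$ in the proof of (\ref{eq:llz}) by $o(1)$ in total.
\end{proof}

A gravity $g\le1/(2T\sqrt d)$ adds at most $U$ to (\ref{eq:llz}), so truncated gradient with small gravity is also optimal up to $O(d^\epsilon)$. The hard sequences have margin at least $(1-1/d)/U$. The Perceptron makes at most $(1+o(1))U^2$ mistakes on them, and every learner of comparable cost makes $\Omega(U^2d^{-\epsilon})$.

The memory limit alone does not force these losses. With regularization $U^{-2}$, the forecaster of \cite{Vovk,AW} loses at most $2+d\ln(1+TU^2)$ on any sequence in the corollary, and on any subsequence. Predict the sign of its forecast, and store an example only when this sign is wrong, recomputing the forecast from the stored examples at each step. Every stored example costs the forecaster at least $1$. This learner thus makes $O(d\log d)$ mistakes and uses $O(dk\log d)$ cells, which is within the limit when $k$ is polylogarithmic.

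\section{Conclusion}

Under the computational requirements for which truncated gradient was designed, the term $\|\bar w\|^2$ in its loss bound cannot be improved by any power of $d$ in the range $\|\bar w\|^2\le d^{3/2}$. The time requirement alone already excludes the regret of second-order methods.

The results are asymptotic, and the constants are not optimized. They do not cover constant $k$, and they do not address the noise and gravity terms of (\ref{eq:llz}). The limit $d^{3/2}$ comes from our code, which carries about $\sqrt d$ messages. We do not know how far beyond it the bound remains tight.

\appendix
\section{Proof of Theorem~\ref{thm:main}}

By Section~\ref{sec:fresh} we may assume $T>d$. All asymptotic notation refers to $d\to\infty$ with $\epsilon$ fixed, and is uniform in everything else. We write $\e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$.

\subsection{Parameters}

The constants are
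\[
A=50/\epsilon,\qquad f=\epsilon/1800,\qquad\nu=f\epsilon/2000,\qquad\delta=\epsilon f\nu/10^4 .
\]
Let $Q\in[d^{\epsilon/20},2d^{\epsilon/20}]$ and $R\in[d^7,2d^7]$ be powers of two. Let $M=\lceil(\log d)^{10/\epsilon}\rceil$, and let $q$ be a prime in $[M^2\log^2d,\,2M^2\log^2d]$. Set
\[
N=\lceil d^\nu\rceil,\qquad s=B\lceil\log d\rceil^3,\qquad b=2qs,\qquad b'=\lfloor k/(2q)\rfloor .
\]
Let $r$ be the largest integer for which the number $n=q^rb'N=\Lambda k_0N$ of ordinary features is at most $d/2$. The anchors and the bias then fit among the remaining features. For the analysis, put
\[
\Gamma=d^{\delta/C},\qquad t=\lceil16Ck/\epsilon\rceil,\qquad\rho=\Gamma^{-5},\qquad\kappa=\Gamma^8 .
\]
By adding unused cells we may assume $S=\lfloor d\Gamma\rfloor$. The hypothesis $(B\log d)^A\le k\le\Gamma$ implies $C\le\delta\log d$ and, for large $d$,
\begin{gather}
k/3\le k_0\le k/2,\qquad D\le k/\log d,\qquad n\ge d/\Gamma,\qquad\Lambda\ge d^{1-2\nu},\label{eq:p1}\\
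t\le k\log d\le\Gamma^2,\qquad\Gamma^{10}\le N\le Q,\qquad\Gamma^t\le d^{f\nu k/500}.\label{eq:p2}
\end{gather}
Let $h$ be the most frequent value of $\|v\|^2$ on $\{1,\dots,M\}^r$. Then $h\le rM^2\le q/\log d$. Since $\log M\ge(1/2-\epsilon/10)\log q$, there are at least $M^r/(rM^2)\ge d^{1/2-\epsilon/2}$ possible directions. This suffices, because we need
\[
m=\lceil T/\Lambda\rceil\le2Td^{2\nu-1}\le d^{1/2-\epsilon/2}.
\]

\begin{lemma}\label{lem:valid}
With probability $1-o(1)$, the construction has properties 1 and 2.
\end{lemma}
\begin{proof}
An example has at most $k_0+D\le k$ nonzero entries, and they are dyadic numbers of $O(\log d)$ bits. Consider the construction before scaling. Three events each have probability $1-o(1)$.

First, every $\|u_j\|\le k$, by Gaussian tail bounds. Second, every noise coordinate is at most $d^{-4}$ in absolute value, since each fails with probability at most $d^4/R$. Third, the squared norm of the weights is at most $dmQ^3\le d^2$. Indeed, the messages are independent and centered, so its expectation is at most $dmbQ^2$.

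On these events $\sum_a\|\sigma_a\|\le k^2Q$, so $\|\lambda\|=O(k^3Q^2)$. No reduction modulo $R$ occurs, and the example has norm at most $Q^3$. Noise and rounding move it by at most $d^{-2}$, which changes (\ref{eq:fit}) by at most $1/d$. After scaling, $\|\bar w\|^2\le dmQ^9\le2Td^{2\nu}Q^9\le d^\epsilon T$.
\end{proof}

\subsection{From Predictions to Inner Products}

Until the final proof, we use the construction without conditioning on Lemma~\ref{lem:valid}. The learner is extended arbitrarily to all inputs. Fix its random string and a step $i$. Condition on the descriptors and on all earlier phases. This fixes the \emph{initial memory}, that is, the memory at the start of the current phase.

Let $\omega$ consist of the current message $z$ and the memory just before step $i$. The message is still uniform, and the choices made at step $i$ are independent of $\omega$. Call a cell \emph{new} if its content in $\omega$ differs from the initial memory, and \emph{old} otherwise.

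For a \emph{triple} $(\omega,\ell,J)$, let $F(x,\lambda)$ be the clipped prediction on the example built from $(\ell,J,x,\lambda)$. Set $F=0$ instead if $\omega$ has more than $\Lambda t$ new cells, or if the prediction takes more than $t$ probes. Let $\tau(x,\lambda)$ be the set of old cells probed before the prediction, stopping after $t$ probes. Both $F$ and $\tau$ have period $R$ in each coordinate of $\lambda$. For a set $P$ of cells, define
\[
F_P=F\cdot\rho^{-|\tau|}I(\tau\subseteq P).
\]
Given $\ell$ and $J$, this function is determined by the new cells with their contents, and by $P$ with its initial contents.

Call $\xi=(\beta,\alpha)\in(R^{-1}\Z)^{qb}\times R^{-1}\Z$ a \emph{frequency} if $\|\xi\|_\infty<R$ and $|\alpha|\ge1/\log d$. There are at most $(2R^2)^D$ frequencies. For a feature $j$ at $p_a$, define the \emph{test vector}
\[
\zeta_j=(\Pi\beta)_a+\alpha c_az,\qquad\text{so that}\qquad\ip{\xi}{\lambda_0(x)}=\sum_{j\in J}x^j\ip{u_j}{\zeta_j}.
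\]
For periodic $G$, let $\hat G(x,\xi)=R^{-D}\int_{[0,R)^D}G(x,\lambda)\e(-\ip{\xi}{\lambda})\,d\lambda$. Put $\gamma=\epsilon\rho^t/(8(2R^2)^D)$.

\begin{lemma}\label{lem:cert}
Suppose that $\E[yF]\ge\epsilon/2$ under the conditioning above. There are a set $P_0$ of at most $2\rho S$ cells and a vector $x^*$ with the following property. With probability at least $\epsilon/10$ over the triple, there are a rounded vector $\lambda^*$ and a frequency $\xi$ such that $G=\rho^tF_{P_0\cup\tau(x^*,\lambda^*)}$ satisfies
\begin{equation}\label{eq:cert}
\Big|\E_x\,\hat G(x,\xi)\,\e\Big(\sum_{j\in J}x^j\ip{u_j}{\zeta_j}\Big)\Big|\ge\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi$ be the density of the noise, and let $K(\mu)=\frac12(\phi(\mu+e_D)-\phi(\mu-e_D))$. For a fixed triple,
\[
\E[yF]=\E_x\int F(x,\lambda_0(x)+\mu)K(\mu)\,d\mu .
\]
Fix a real Schwartz function $\psi$ whose Fourier transform is $1$ on $[-1,1]$, and let $\psi_0(\theta)=\psi(\theta/\log d)/\log d$. Let $K'$ be the convolution of $K$ with $\psi_0$ in the last coordinate. Then
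\[
\|K'\|_1\le\tfrac12\|\psi_0(\cdot+1)-\psi_0(\cdot-1)\|_1\le\|\psi'\|_1/\log d=o(1).
\]
The kernel $H=K-K'$ has $\|H\|_1\le2$. Its Fourier transform vanishes unless $\|\xi\|_\infty<R$ and $|\alpha|\ge1/\log d$. Define
\[
\cH(G)=\E_x\int G(x,\lambda_0(x)+\mu)H(\mu)\,d\mu .
\]
The average of $\cH(F)$ over triples is at least $\epsilon/2-o(1)$.

Let $P$ contain each cell independently with probability $\rho$, so that $\E_P\cH(F_P)=\cH(F)$. Call $P$ \emph{useful} for a triple if $|\cH(F_P)|\ge\epsilon/4$. Conditioned on $\tau\subseteq P$, the set $P$ has the law of $P\cup\tau$. Writing $\tau=\tau(x,\lambda_0(x)+\mu)$, we get
\begin{align*}
\cH(F)-\epsilon/4
&\le\E_P\big[|\cH(F_P)|\,I(P\text{ useful})\big]\\
&\le\E_x\int\E_P\big[\rho^{-|\tau|}I(\tau\subseteq P)I(P\text{ useful})\big]\,|H(\mu)|\,d\mu\\
&=\E_x\int\Pr_P[P\cup\tau\text{ useful}]\,|H(\mu)|\,d\mu\\
&\le2\Pr_{x,P}[P\cup\tau(x,\lambda)\text{ is useful for some }\lambda].
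\end{align*}
Averaged over triples, the last probability is at least $\epsilon/8-o(1)$. Also $|P|\le2\rho S$ with probability $1-o(1)$. We can therefore fix $P=P_0$ of this size and $x=x^*$ so that a suitable $\lambda^*$ exists with probability at least $\epsilon/10$ over the triple. Since $\tau$ depends only on the reduced and rounded vector, we may take $\lambda^*$ to be of that form.

For such a triple, $|G|\le1$ and $|\cH(G)|\ge\epsilon\rho^t/4$. The function $\lambda\mapsto\int G(x,\lambda+\mu)H(\mu)\,d\mu$ is continuous and periodic, and its Fourier series is supported on the frequencies. Hence
\[
\cH(G)=\sum_\xi\Big(\int\e(\ip{\xi}{\mu})H(\mu)\,d\mu\Big)\,\E_x\,\hat G(x,\xi)\,\e(\ip{\xi}{\lambda_0(x)}).
\]
Each integral has modulus at most $2$, so some frequency satisfies (\ref{eq:cert}).
\end{proof}

Call the triples in Lemma~\ref{lem:cert} \emph{good}. For each of them fix $\lambda^*$ and $\xi$, and hence the test vectors, and write $\tau^*=\tau(x^*,\lambda^*)$. In a good triple, $\omega$ has at most $\Lambda t$ new cells, since otherwise $F=0$.

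The next lemma is a standard large-sieve estimate. It shows that (\ref{eq:cert}) confines the inner products to a short list.

\begin{lemma}\label{lem:list}
Let $g:\{0,\dots,Q-1\}^{k_0}\to\mathbb{C}$ satisfy $|g|\le1$. Divide $[0,1)^{k_0}$ into boxes of side $1/Q$. At most $\exp(4\pi k_0)\gamma^{-2}$ boxes contain a point $\theta$ with $|\E_xg(x)\e(\ip{\theta}{x})|\ge\gamma$.
\end{lemma}
\begin{proof}
Write $\theta=(\bar\theta+\theta')/Q$, with $\bar\theta$ integral and $\theta'\in[0,1)^{k_0}$. For a multi-index $l$, let $g_l(x)=g(x)\prod_j(x^j/Q)^{l_j}$. Expanding $\e(\ip{\theta'}{x}/Q)$ in a power series bounds the supremum over the box of $\bar\theta$ by
\[
\sum_l\Big(\prod_j\frac{(2\pi)^{l_j}}{l_j!}\Big)\big|\E_xg_l(x)\e(\ip{\bar\theta}{x}/Q)\big| .
\]
By Parseval's identity on $\Z_Q^{k_0}$, the last factor has $2$-norm at most $1$ as a vector indexed by $\bar\theta$. The vector of suprema therefore has $2$-norm at most $\exp(2\pi k_0)$.
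\end{proof}

\subsection{A Random Message Gives New Test Vectors}

Suppose that each ordinary feature $j$ is assigned a subspace $V_j\subseteq\R^b$ of dimension at most $s$. Call $z$ \emph{generic} if $\dist(z,V_{j_1}+\dots+V_{j_q})\ge\sqrt Q$ for all features $j_1,\dots,j_q$, not necessarily distinct.

\begin{lemma}\label{lem:generic}
For any such assignment, a uniform message is generic with probability $1-o(1)$. If $z$ is generic, then for every $\ell$, $J$ and frequency $\xi$, at least $3fk_0$ features $j\in J$ have $\dist(\zeta_j,V_j)>1$.
\end{lemma}
\begin{proof}
A sum of $q$ of the subspaces has dimension at most $b/2$. Its ball of radius $Q\sqrt b$ has a $\sqrt Q$-net of size at most $(3\sqrt{bQ})^{b/2}$. A message within $\sqrt Q$ of the sum lies within $2\sqrt Q$ of a net point, and each net point accounts for at most $(5\sqrt Q)^b$ messages. The fraction of such messages is at most $(19\sqrt{b/Q})^{b/2}\le Q^{-b/8}$. A union bound over the sums gives $d^qQ^{-qs/4}=o(1)$.

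Now let $z$ be generic. Call $a\in\Z_q$ \emph{bad} if some feature $j$ at $p_a$ has $\dist(\zeta_j,V_j)\le1$, and choose one such feature for each bad $a$. There is a unit vector $\bar u$, orthogonal to all the chosen subspaces, with $\ip{\bar u}{z}\ge\sqrt Q$. We can write
\[
\ip{\bar u}{(\Pi\beta)_a+\alpha c_az}=\Phi(2\pi a/q),
\]
where $\Phi$ is a real trigonometric polynomial of degree $h$. Its top term has amplitude $|\alpha|\ip{\bar u}{z}\ge\sqrt Q/\log d$, and $|\Phi|\le1$ at every bad point.

By Jensen's formula, the mean of $\log|\Phi|$ over the circle is at least the logarithm of half this amplitude, which is at least $(\epsilon/60)\log d$. Everywhere on the circle, $|\Phi|\le2hR\sqrt D+RQ\sqrt b\le d^9$. Thus $|\Phi|>1$ on at least a fraction $\epsilon/540$ of the circle. This set consists of at most $4h$ arcs, because $\Phi^2-1$ has at most $4h$ zeros. It therefore contains at least $q\epsilon/540-4h\ge3fq$ of the points $2\pi a/q$. None of these is bad, and each carries $b'$ features of $J$.
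\end{proof}

\subsection{Few Cells Serve Many Triples}

Set
\[
k_1=\lceil fk_0\rceil,\quad N_1=\lceil n/\Gamma^3\rceil,\quad L=\lceil\Lambda\sqrt N\rceil,\quad
m_1=\Big\lfloor\frac{sN_1k}{Lk_1\log d}\Big\rfloor,\quad W=m_1Lk_1 .
\]
Since $Lk_1\le2n/\sqrt N\le N_1$, we have
\begin{equation}\label{eq:W}
\frac{sN_1k}{2\log d}\le W\le\frac{sN_1k}{\log d}.
\end{equation}
A \emph{block} is a list of $L$ good triples with a common $\omega$, together with a set $X$ of at most $\Lambda t$ cells. Triples may repeat. In each entry of the list, $k_1$ features of $J$ are \emph{marked}, and no feature is marked twice in the block. A set $P$ \emph{supports} the block if $\tau^*\subseteq P\cup X$ for each of its triples.

A sequence of blocks is \emph{independent} if every mark obeys the following rule. Let $V_j$ be the span of the test vectors with which the marked feature $j$ was marked in earlier blocks. Then $\dim V_j<s$, and the current test vector satisfies $\dist(\zeta_j,V_j)>1$.

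\begin{lemma}\label{lem:blocks}
Under the hypothesis of Lemma~\ref{lem:cert}, some set $P$ of at most $3N_1t$ cells supports an independent sequence of $m_1$ blocks.
\end{lemma}
\begin{proof}
\emph{Parts.} Fix $(\omega,\ell)$, and let $\mathcal F$ be the family of sets $J$ that form a good triple with it. While $|\mathcal F|\ge(\epsilon/20)N^{k_0}$, choose an inclusion-maximal set $Y$ of cells such that
\[
|\{J\in\mathcal F:Y\subseteq\tau^*\}|\ge\kappa^{-|Y|}|\mathcal F| .
\]
The empty set satisfies this inequality, and any solution has $|Y|\le t$. Remove the subfamily on the left from $\mathcal F$, and call it a \emph{part} with \emph{core} $Y$. The \emph{petal} of a member $J$ is $\tau^*\setminus Y$.

A random triple lies in a part with probability at least $\epsilon/20$. Each part has at least $(\epsilon/20)\kappa^{-t}N^{k_0}$ members. By maximality, a uniform member of a part satisfies
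\begin{equation}\label{eq:spread}
\Pr[Y'\subseteq\text{petal}]\le\kappa^{-|Y'|}\qquad\text{for every set of cells }Y'.
\end{equation}

\emph{Contexts and plants.} To draw a \emph{context} $\chi$, first draw $\omega$. Then, for each line, draw a uniform $J$ and record only the part that contains it, if there is one. The cores of a context comprise at most $\Lambda t$ cells.

To draw a \emph{plant} $(\chi,\ell,J)$, draw a context and an independent uniform line, conditioned on the context having a part for that line. Then draw $J$ uniformly from this part. The pair $(\chi,\ell)$ has density at most $20/\epsilon$ relative to its unconditioned law. The triple $(\omega,\ell,J)$ is a random triple conditioned on lying in a part, so it too has density at most $20/\epsilon$.

\emph{A maximal sequence.} Suppose that the lemma is false. For each $P$ with $|P|\le3N_1t$, fix a longest independent sequence supported by $P$. Let $V_j(P)$ be the resulting spans, and call $j$ \emph{full} if $\dim V_j(P)=s$. At most $W/s\le N_1k/\log d$ features are full.

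For each context $\chi$, try to build one more block. Take $X$ to be the union of the cores, and use only triples from the parts of $\chi$ whose petals lie in $P$. Add triples with legal marks for as long as possible, by a fixed rule. This stops before $L$ triples, since the sequence was longest. The set $E(P,\chi)$ of features marked in the attempt has size at most $2n/\sqrt N$. For larger sets $P$, put $V_j(P)=\{0\}$ and $E(P,\chi)=\emptyset$.

Call a line \emph{crowded} for $(P,\chi)$ if more than a fraction $N^{-1/4}$ of its ordinary features lie in $E(P,\chi)$. At most a fraction $2N^{-1/4}$ of the lines are crowded.

\emph{A random set of cells.} Draw $N_1$ independent plants. Independently, let $P_1$ contain each cell with probability $\rho$. Let $P$ be the union of $P_1$ and the $N_1$ petals. Since $\rho S\le N_1$, we have $|P|\le3N_1t$ with probability $1-o(1)$.

Let $(\chi,\ell,J)$ be the first plant, and let $P'$ be the union of $P_1$ and the other petals. Thus $P'$ is independent of the first plant. We need two comparisons between $P$ and $P'$:
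\begin{enumerate}
\item[(i)] Given $(\chi,\ell,J)$, the law of $P$ is at most $\rho^{-t}$ times the law of $P'$.
\item[(ii)] Given only $(\chi,\ell)$, the two laws are at total variation distance $o(1)$.
\end{enumerate}
It suffices to compare $P_1\cup\text{petal}$ with $P_1$, since adding an independent set preserves both statements. For a fixed petal, the likelihood ratio is $\rho^{-|\text{petal}|}I(\text{petal}\subseteq\cdot)$, which proves (i). Averaging this ratio over $J$ gives the likelihood ratio for (ii). By (\ref{eq:spread}), its second moment, written with two independent petals from the part, is
\[
\E\,\rho^{-|\text{petal}\cap\text{petal}'|}\le\E\sum_{Y'\subseteq\text{petal}}(\rho\kappa)^{-|Y'|}\le(1+\Gamma^{-3})^t=1+o(1).
\]
The Cauchy--Schwarz inequality now gives (ii).

\emph{Four unlikely events.} Each of the following has probability $o(1)$.
\begin{enumerate}
\item[(a)] More than $fk_0$ features of $J$ are full.

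By symmetry, this probability is the expected fraction of plants with that property. A fixed feature belongs to a plant with probability at most $20k/(\epsilon n)$. So a plant shares a feature with another plant with probability at most $20N_1k^2/(\epsilon n)=o(1)$. Among the plants that share none, at most $N_1k/(fk_0\log d)=o(N_1)$ can have the property.

\item[(b)] The message of $\chi$ is not generic for the spans $V_j(P)$.

By (ii) we may replace $P$ by $P'$. Then apply Lemma~\ref{lem:generic} and the density bound $20/\epsilon$.

\item[(c)] The line $\ell$ is crowded for $(P,\chi)$.

By (ii) and the same density bound, the probability is at most $(40/\epsilon)N^{-1/4}+o(1)$.

\item[(d)] The line $\ell$ is not crowded, but $|J\cap E(P,\chi)|>fk_0$.

By (i), replacing $P$ by $P'$ costs a factor $\rho^{-t}$. Replacing $J$ by a uniform choice on $\ell$ then costs a factor $(20/\epsilon)\kappa^t$. The intersection size becomes a sum of independent indicators with mean at most $N^{-1/4}k_0$. By the Chernoff bound, (\ref{eq:p1}) and (\ref{eq:p2}), the probability is at most
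\[
(20/\epsilon)\,\Gamma^{13t}\,(3N^{-1/4}/f)^{fk_0}\le(20/\epsilon)\,d^{13f\nu k/500-f\nu k/15}=o(1).
\]
\end{enumerate}
Hence there is an outcome with $|P|\le3N_1t$ in which none of these events occurs. By Lemma~\ref{lem:generic}, at least $3fk_0$ features of $J$ have $\dist(\zeta_j,V_j(P))>1$. At least $k_1$ of them are neither full nor in $E(P,\chi)$. The petal of $J$ lies in $P$, so this triple could have been added to the attempt for $\chi$. This is a contradiction.
\end{proof}

\subsection{Counting}

We now stop conditioning on the descriptors and the earlier phases.

\begin{lemma}\label{lem:count}
For every step $i$ and every random string of the learner, $\E[yF]\le\epsilon/2+o(1)$.
\end{lemma}
\begin{proof}
Suppose that the descriptors and earlier phases satisfy the hypothesis of Lemma~\ref{lem:cert}. Take the set $P$ and the blocks of Lemma~\ref{lem:blocks}, and write the following record. Listing a cell, with its address and content, takes $O(B\log d)$ bits.
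\begin{enumerate}
\item Write $x^*$, and list $P_0$ and $P$ with their initial contents. By (\ref{eq:p2}) and (\ref{eq:W}), this takes $O(N_1tB\log d)=O(W)$ bits.
\item For each block, write $z$, the new cells with their current contents, and $X$ with its initial contents. This takes $O(\Lambda tB\log d)\le\Lambda\Gamma^4\le L$ bits per block, and so at most $W$ bits in all.
\item For each triple, write $\ell$, $J$, $\lambda^*$, $\xi$ and the marks. Also identify the box containing $(\ip{u_j}{\zeta_j}\bmod1)_{j\in J}$ by its index in the list of Lemma~\ref{lem:list} for $g=\hat G(\cdot,\xi)$. The box is on that list by (\ref{eq:cert}).
\end{enumerate}
In the third item, $J$ takes $k_0\log N+O(1)$ bits. The line, $\lambda^*$, $\xi$ and the marks take $O(k)$ bits, because $D\log R=O(k)$. The index takes $10t\log\Gamma+O(k)$ bits. Each triple therefore costs at most $\nu k\log d$ bits. In comparison,
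\[
k_1\log Q\ge(f\epsilon/60)\,k\log d\ge30\nu k\log d .
\]
There are $W/k_1$ triples, so the whole record has at most $(W/2)\log Q$ bits.

The record can be read without knowing the descriptors. For each triple, running the learner on $(\ell,J,x^*,\lambda^*)$ recovers $\tau^*$, because every old cell it probes lies in $P\cup X$. The contents of $P_0\cup\tau^*$ and the new cells then determine $G$, hence the list, and hence the box. The test vectors are determined by $z$, $\ell$ and $\xi$. So the record yields $W$ true statements, one for each mark, of the form
\[
\ip{u_j}{\zeta}\bmod1\text{ lies in a specified interval of length }1/Q .
\]
For each feature, every test vector is at distance more than $1$ from the span of its predecessors.

Now fix any string that yields $W$ statements with this last property, and draw the descriptors at random. Conditioned on the earlier inner products, each $\ip{u_j}{\zeta}$ is Gaussian with variance more than $1$. Its density modulo $1$ is at most $1+1/\sqrt{2\pi}<2$. All $W$ statements therefore hold with probability at most $(2/Q)^W$.

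There are at most $2Q^{W/2}$ strings of the allowed length. Thus the hypothesis of Lemma~\ref{lem:cert} holds with probability at most $2(2/\sqrt Q)^W=o(1)$. Since $|yF|\le1$, the lemma follows.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:main})
Use the construction conditioned on the event of Lemma~\ref{lem:valid}, which gives properties 1 and 2. Write $F_i$ for the value of $F$ at step $i$. The conditioning changes $\E[y_iF_i]$ by $o(1)$, so Lemma~\ref{lem:count} gives
\[
\E\sum_iy_iF_i\le(\epsilon/2+o(1))T .
\]
We have $F_i=\clip(\hat y_i)$ unless step $i$ makes more than $t$ probes or its phase makes more than $\Lambda t$ probes. The expected number of these exceptional steps is at most
\[
\frac{CkT}{t}+\Lambda\cdot\frac{CkT}{\Lambda t}\le\frac{\epsilon T}{8}.
\]
At each of them $|F_i-\clip(\hat y_i)|\le1$. Adding the two bounds proves property 3.
\end{proof}

\end{document}
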